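# Optimal Prediction of Resistance Levels under Convex Loss: An Integral Test for the Upper Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an asset price $X$ given by a local volatility diffusion with non-negative drift, and an independent hidden aspiration level $\ell$, we determine the convex losses $\Lambda$ for which the problem $\inf_{0\le\tau\le T}\mathbb E\Lambda(X_\tau-\ell)$ has a finite upper stopping boundary. The answer is a necessary and sufficient integral test. For a constant elasticity of variance process with $\beta>0$ it reads $\int^\infty u^{-2\beta-1}\log\Lambda(u)\,du<\infty$, so that an exponential loss has an upper boundary exactly when $\beta>1/2$. We also bound the boundary from both sides. The proof gives a sharp condition on the terminal law under which a non-negative continuous local martingale, with a prescribed bound on its local volatility, is a true martingale.

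## 1 Introduction

This paper continues the study of resistance levels as hidden targets, which was begun by De Angelis and Peskir [5] and carried over to the constant elasticity of variance (CEV) model by Ma [10]. A representative trader has an unobserved aspiration level $\ell$, and the price is to be stopped as close to $\ell$ as possible before a maturity $T$. Both papers measure closeness by the absolute error.

For geometric Brownian motion with positive drift, it is optimal to stop at every price above the median of $\ell$. Ma found that this fails for the CEV process with positive elasticity: there is a finite upper boundary $c(t)$ above which waiting is better. The reason is that the discounted price is a strict local martingale, so the expected price falls from high levels. Waiting also exposes the trader to still higher prices, however, and the absolute error charges these only linearly. We therefore ask: *for which losses does the upper boundary exist?*

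We take a convex loss $\Lambda$ and a price satisfying
$$dX_t=\mu X_t\,dt+\eta(X_t)\,dB_t,\tag{1.1}$$
where $\mu\ge0$ and $\eta$ is positive and locally Lipschitz on $(0,\infty)$. The CEV process has $\eta(x)=\sigma x^{\beta+1}$. The law of $\ell\ge0$ is arbitrary, provided that the expected loss $G(x)=\mathbb E\Lambda(x-\ell)$ is finite for $x\ge 0$.

The argument of [10] compares immediate stopping with waiting for a fixed time. This cannot settle the question, because in the CEV model $\mathbb E X_t^p=\infty$ for $p\ge2\beta+1$. Nor does the sign of the generator help, since $G(X)$ is a local submartingale above the minimum of $G$ for every convex loss.

Our main result is that the upper boundary is finite if and only if
$$\int^\infty\frac{x\,dx}{\eta^2(x)}<\infty\qquad\text{and}\qquad\int^\infty A(x)\,d\log G'(x)<\infty,\tag{1.2}$$
where
$$A(x)=\sup_{y>x}\,(y-x)\int_y^\infty\frac{2\,dz}{\eta^2(z)}.$$
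The first condition is the strict local martingale test of Delbaen and Shirakawa [6] and Kotani [9]. It implies the second when the loss grows linearly. For the CEV process with $\beta>0$, (1.2) reduces to
$$\int^\infty\frac{\log\Lambda(u)}{u^{2\beta+1}}\,du<\infty.\tag{1.3}$$
We also obtain two-sided bounds on the boundary at every horizon.

The proof gives a martingale criterion as well. Suppose that $Z$ is a non-negative continuous local martingale with constant initial value and $d\langle Z\rangle_t\le\sigma^2Z_t^{2\beta+2}dt$. Then $Z$ is a martingale on $[0,T]$ whenever $\sum_n\|Z_T\|_{L^n}^{-2\beta}=\infty$, and this condition of Carleman type is sharp. The classical criteria [2, 7] use instead the tail of the running maximum or of the quadratic variation.

Three lines of earlier work are close to ours. Ankirchner, Hobson and Strack [1, Theorem 5] show that a law embedded in bounded time cannot put too little mass near an interior point, by estimating the probability of remaining in one small interval. Our test adds up such confinement costs over all high levels. The staircase boundaries in our proof were suggested by the construction of Rost's barrier in Cox and Peskir [3], and by its connection with optimal stopping of Brownian motion for Lipschitz payoffs [4, 12]. Finally, in the variable $r=u^{-\beta}$, (1.3) has the form of the Dini condition found by Shishkov and Véron [15] and Marcus and Shishkov [11] for singular solutions of heat equations with degenerate absorption. None of these results is used in the proofs.

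Section 2 collects the properties of the price process, and Section 3 formulates the problem. Section 4 proves the test, the bounds and the martingale criterion. Section 5 contains examples, and Section 6 examines the dependence on the elasticity and the horizon.

## 2 The price process

1. *Definition.* Equation (1.1) has a unique strong solution, which we absorb at $0$ if it arrives there. It does not explode, since $e^{-\mu t}X_t$ is a non-negative local martingale.

2. *Martingale properties.* Consider the condition
$$\int_1^\infty x\,\eta^{-2}(x)\,dx<\infty.\tag{2.1}$$
By [6, 9], the solution with $\mu=0$ is a true martingale if and only if (2.1) fails. By the comparison theorem, a solution with $\mu\ge0$ dominates the driftless one. Hence, if (2.1) fails,
$$\mathbb E_xX_\tau\ge x\quad\text{for every bounded stopping time }\tau.\tag{2.2}$$
For the rest of this section we assume (2.1).

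3. *Scale and speed.* Define the scale function $s$ and the speed density $\rho$ by
$$s'(x)=\exp\Big(\int_x^\infty\frac{2\mu y}{\eta^2(y)}\,dy\Big),\qquad\rho=\frac2{\eta^2s'}.$$
Then $s'$ is non-increasing with limit $1$. Put
$$\Theta(x)=\int_x^\infty\big(s(y)-s(x)\big)\rho(y)\,dy,\qquad\lambda(x)=\inf_f\frac{\int_x^\infty (f')^2/s'}{\int_x^\infty f^2\rho},\tag{2.3}$$
where the infimum is over bounded $f\in C^1[x,\infty)$ with $f(x)=0$ and $f\not\equiv0$. Thus $\Theta(x)$ is the mean time needed to descend from infinity to $x$, and $\lambda(x)$ is the principal Dirichlet eigenvalue on $(x,\infty)$. By (2.1), $\Theta$ is finite and decreases strictly to $0$.

The process $s(X)$ is a driftless diffusion on an interval unbounded above, and its coefficient again satisfies (2.1) at infinity. This substitution preserves the values of $\Theta$ and $\lambda$. The words *in natural scale* will mean that it has been made and the letters retained, so that $s(x)=x$ and $\rho=2/\eta^2$.

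4. *Eigenfunctions.* In natural scale, let $\psi_\alpha$, for $\alpha>0$, solve
$$\psi_\alpha(x)=1-\alpha\int_x^\infty(y-x)\psi_\alpha(y)\rho(y)\,dy.$$
By (2.1), iteration of this Volterra equation converges uniformly on each half-line $[x,\infty)$, locally uniformly in $\alpha$. We have
$$\psi_\alpha''=-\alpha\rho\psi_\alpha,\qquad\psi_\alpha(\infty)=1,\qquad\psi_\alpha'(x)=\alpha\int_x^\infty\psi_\alpha\rho.\tag{2.4}$$

The zeros of $\psi_\alpha$ are simple. By Sturm's comparison theorem, its largest zero is continuous and strictly increasing in $\alpha$ once it exists, and it sweeps out the whole interval. If this zero is $x$, then for $f$ as in (2.3), integration by parts gives
$$\int_x^\infty\big((f')^2-\alpha\rho f^2\big)=\int_x^\infty\big(f'-f\psi_\alpha'/\psi_\alpha\big)^2,$$
so that $\alpha=\lambda(x)$. We record three consequences:

- The function $\lambda$ is positive, continuous and strictly increasing, with $\lambda(\infty)=\infty$.
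- The function $\psi_{\lambda(x)}$ vanishes at $x$ and is positive on $(x,\infty)$.
- For $\alpha<\lambda(x)$, the function $\psi_\alpha$ is positive and increasing on $[x,\infty)$.

5. *Explicit estimates.* Return to the original scale, and let $\lambda_0$ and $\Theta_0$ correspond to $\mu=0$. The weighted Hardy inequality of Kac and Krein [8] and Muckenhoupt [13] states that
$$A(x)\le1/\lambda_0(x)\le4A(x).\tag{2.5}$$
Since $1\le s'\le s'(x)$ on $[x,\infty)$, (2.3) also gives
$$\lambda_0(x)/s'(x)\le\lambda(x)\le s'(x)\lambda_0(x),\qquad\Theta(x)\le s'(x)\Theta_0(x).\tag{2.6}$$

For the driftless CEV process with $\beta>0$, put $\nu=1/(2\beta)$ and $\xi=x^{-2\beta}/(2\sigma^2\beta^2)$. The generator becomes $\xi\partial_\xi^2+(\nu+1)\partial_\xi$, and $\psi_\alpha$ is a multiple of $\xi^{-\nu/2}J_\nu(2\sqrt{\alpha\xi})$. Writing $j_\nu$ for the first positive zero of the Bessel function $J_\nu$, we obtain
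$$\lambda_0(x)=\tfrac12\sigma^2\beta^2j_\nu^2\,x^{2\beta},\qquad\Theta_0(x)=\frac{\xi}{\nu+1}=\frac{x^{-2\beta}}{\sigma^2\beta(2\beta+1)}.\tag{2.7}$$

## 3 Formulation of the problem

Let $\Lambda:\mathbb R\to[0,\infty)$ be convex, with $\Lambda(0)=0$ and $\Lambda(u)\to\infty$ as $u\to\infty$. Let $\ell\ge0$ be independent of $X$, with $\mathbb E\Lambda(-\ell)<\infty$. The prediction problem is
$$\inf_{0\le\tau\le T}\mathbb E_x\Lambda(X_\tau-\ell),\tag{3.1}$$
where $\tau$ ranges over stopping times of $X$. The expected loss $G(x)=\mathbb E\Lambda(x-\ell)$ satisfies
$$\mathbb P(\ell\le x/2)\,\Lambda(x/2)\le G(x)\le\Lambda(x)+\mathbb E\Lambda(-\ell).\tag{3.2}$$
It is therefore finite, continuous and convex on $[0,\infty)$, and it tends to infinity. Let $M$ be its largest minimiser and $G'$ its right derivative. For the absolute error, $M$ is the highest median of $\ell$ and $G'=2F-1$, where $F$ is the distribution function of $\ell$.

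By independence, (3.1) equals $V(0,x)$, where
$$V(t,x)=\inf_{0\le\tau\le T-t}\mathbb E_xG(X_\tau).\tag{3.3}$$
Individual expectations here may be infinite, but $G(M)\le V\le G$. The stopping set is $\{V=G\}$, and we define its upper boundary by
$$c(t)=\sup\{x\ge M:V(t,x)=G(x)\}\in[M,\infty].\tag{3.4}$$

**Lemma 3.1.** *We have $V(t,x)=G(x)$ for $M\le x<c(t)$, and $V(t,x)<G(x)$ for $x>c(t)$.*

*Proof.* Only the case $M<x<c(t)$ needs an argument. Choose $z>x$ with $V(t,z)=G(z)$, and let $\zeta$ be the exit time from $(M,z)$. For $\tau\le T-t$, the strong Markov property gives
$$\mathbb E_x[G(X_\tau)\mid\mathcal F_\zeta]\ge V(t,X_\zeta)=G(X_\zeta)\quad\text{on }\{\zeta<\tau\}.$$
The process $X$ stopped at $\zeta$ is a bounded submartingale, and $G'(x)>0$. Hence
$$\mathbb E_xG(X_\tau)\ge\mathbb E_xG(X_{\tau\wedge\zeta})\ge G(x)+G'(x)\big(\mathbb E_xX_{\tau\wedge\zeta}-x\big)\ge G(x).\qquad\square$$

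Assume now that (2.1) holds. The derivative of $G$ with respect to the scale is $g=G'/s'$. It is positive, right-continuous and non-decreasing on $(M,\infty)$. Define
$$\Sigma(x)=\int_{(x,\infty)}\frac{d\log g(y)}{\lambda(y)},\qquad x>M.\tag{3.5}$$
This Stieltjes integral is either finite for all $x>M$ or infinite for all $x>M$. As motivation, note that the principal mode above a level $y$ decays at rate $\lambda(y)$. Thus $d\log g(y)/\lambda(y)$ is the time in which that mode absorbs the change in the slope of the loss at $y$.

We shall use one family of auxiliary functions. In natural scale, and for $\theta\in(0,1]$, let $\varphi_x^\theta$ solve
$$\varphi''=-\theta\lambda(x)\rho\varphi\ \text{ on }[x,\infty),\qquad\varphi(x)=0,\quad\varphi'(x)=1,\tag{3.6}$$
and put $\varphi_x^\theta(y)=y-x$ for $y\le x$. The next lemma describes what happens when the base point moves.

**Lemma 3.2.** *In natural scale, $0<\varphi_x^\theta(y)<y-x$ for $y>x$, and $\varphi_x^1$ is bounded above. If $x<z$ and $y\ge x$, then*
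$$\varphi_x^1(y)\le z-x+\varphi_z^1(y),\tag{3.7}$$
*and, for $\theta<1$,*
$$z-x+\varphi_z^\theta(y)\le\exp\Big(\frac{\theta\lambda(x)}{1-\theta}\big(\Theta(x)-\Theta(z)\big)\Big)\varphi_x^\theta(y).\tag{3.8}$$

*Proof.* Write $\alpha=\theta\lambda(x)$ and $\psi=\psi_\alpha$. If $\theta=1$, then $\varphi_x^1=\psi/\psi'(x)$ on $[x,\infty)$, which is bounded. If $\theta<1$, then
$$\varphi_x^\theta(y)=\psi(x)\psi(y)\int_x^y\psi^{-2},\qquad y\ge x.\tag{3.9}$$
In both cases $\varphi_x^\theta$ is positive on $(x,\infty)$. It is therefore strictly concave there, and so lies below $y-x$.

Inequality (3.7) is now clear for $y\le z$. On $[z,\infty)$ put $u=\varphi_x^1$ and $v=\varphi_z^1$. By (2.4), these functions are bounded, and their derivatives are positive and tend to $0$. The function $w=\lambda(x)uv'-\lambda(z)vu'$ satisfies
$$w'=\big(\lambda(x)-\lambda(z)\big)u'v'<0,\qquad w(\infty)=0.$$
Hence $w>0$, and $(v'/u')'=\rho w/(u')^2>0$. Since $v'(z)=1\ge u'(z)$, we obtain $v'\ge u'$. Integrating and using $u(z)\le z-x$ proves (3.7).

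Now let $\theta<1$. For $y\ge z$ put $\chi(y)=\psi(z)\psi(y)\int_z^y\psi^{-2}$. This function solves the same initial value problem as $\varphi_z^\theta$, with the smaller parameter $\alpha$ in place of $\theta\lambda(z)$. Their Wronskian $\chi'\varphi_z^\theta-\chi(\varphi_z^\theta)'$ therefore increases from $0$, so $\chi\ge\varphi_z^\theta$. Split the integral in (3.9) at $y\wedge z$. Since $\psi$ is increasing, we find
$$\frac{\psi(z)}{\psi(x)}\,\varphi_x^\theta(y)\ge z-x+\varphi_z^\theta(y),\qquad y\ge x.\tag{3.10}$$

It remains to estimate $\psi(z)/\psi(x)$. Fix $r\ge x$, put $f=\psi/\psi(r)-1$, and use the inner product of $L^2([r,\infty),\rho\,dy)$. Since $-f''=\alpha\rho(1+f)$ and $\lambda(r)\ge\alpha/\theta$, (2.3) gives
$$\frac\alpha\theta\|f\|^2\le\int_r^\infty(f')^2=\alpha\langle f,1\rangle+\alpha\|f\|^2.$$
Together with $\langle f,1\rangle^2\le\|f\|^2\|1\|^2$, this yields $\langle f,1\rangle\le\frac\theta{1-\theta}\|1\|^2$. Consequently
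$$\frac{\psi'(r)}{\psi(r)}=\alpha\langle1+f,1\rangle\le\frac\alpha{1-\theta}\int_r^\infty\rho=-\frac\alpha{1-\theta}\Theta'(r).$$
Integrating over $[x,z]$ and substituting in (3.10) proves (3.8). $\square$

## 4 Solution to the problem

**Theorem 4.1.** *Let $X$ solve (1.1), with $\mu\ge0$ and $\eta$ positive and locally Lipschitz. Let $\Lambda$ and $\ell$ be as in Section 3.*

*If either condition in (1.2) fails, then $c(t)=\infty$ for every $T$ and every $t<T$.*

*If both conditions hold, then $c(t)<\infty$ for every $T$ and every $t<T$. In that case $\Sigma$ is finite, and for every $x>M$,*
$$T-t<\Sigma(x)\quad\Longrightarrow\quad c(t)\ge x,\tag{4.1}$$
$$T-t>\Big(\sqrt{\Sigma(x)}+\sqrt{\Theta(x)}\Big)^2\quad\Longrightarrow\quad c(t)\le x.\tag{4.2}$$

*For the CEV process with $\beta>0$, (1.2) is equivalent to (1.3). Existence of the upper boundary then depends only on $\beta$ and $\Lambda$.*

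*Proof.* We first reduce to natural scale. We then prove (4.1) with a submartingale and (4.2) with an explicit stopping rule.

**1.** If (2.1) fails, then (2.2) and the supporting line of $G$ at $x$ give $\mathbb E_xG(X_\tau)\ge G(x)$ for all $x>M$ and bounded $\tau$. Thus $c\equiv\infty$.

Assume (2.1) from now on, and fix $x>M$. Define $\Gamma=G\circ s^{-1}$ on $[s(x),\infty)$, and extend it to the left with constant slope $g(x)$. Then $\Gamma$ is increasing and convex. Moreover $\Gamma\circ s\le G$ on the state space. Between $M$ and $x$ this holds because $g$ is non-decreasing, and below $M$ it holds because $G\ge G(M)$.

Steps 2 and 3 are carried out in natural scale. They apply to any convex function $\Gamma$ with positive right derivative $g$, with $\Sigma$ given by (3.5).

**2.** We prove the following lower estimate. Let $Z$ be any continuous local martingale with constant initial value $Z_0\le x$, such that $d\langle Z\rangle_t\le\eta^2(Z_t)\,dt$ while $Z_t>x$. If $g$ is constant on $(-\infty,x]$, then
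$$\mathbb E\Gamma(Z_\tau)\ge\Gamma(Z_0)\quad\text{for every stopping time }\tau\le h,\text{ where }h<\Sigma(x).\tag{4.3}$$

Since $\lambda$ is continuous, there are points $x=x_0<\dots<x_n$ such that, with $g_k=g(x_k)$,
$$\sum_{k=1}^n\frac{\log(g_k/g_{k-1})}{\lambda(x_k)}>h.$$
After deleting the points whose terms vanish, we may assume that $g_0<\dots<g_n$. Let $\hat\Gamma$ be the maximum of the supporting lines of $\Gamma$ at the points $x_k$ with slopes $g_k$. Then $\hat\Gamma\le\Gamma$, with equality on $(-\infty,x]$. The slope of $\hat\Gamma$ changes from $g_{k-1}$ to $g_k$ at a point $z_k\in(x_{k-1},x_k]$. Set
$$t_0=0,\qquad t_k-t_{k-1}=\frac{\log(g_k/g_{k-1})}{\lambda(z_k)}.$$
As $\lambda$ is increasing, $t_n>h$.

For $t\in[t_{k-1},t_k)$ put $b(t)=g_{k-1}e^{\lambda(z_k)(t-t_{k-1})}$, which lies in $[g_{k-1},g_k]$, and define
$$W(t,y)=\begin{cases}\hat\Gamma(y),&y\le z_k,\\ \hat\Gamma(z_k)+b(t)\varphi_{z_k}^1(y),&y>z_k.\end{cases}$$
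By Lemma 3.2, $W\le\hat\Gamma$ and $W$ is bounded above.

Let $L^z$ denote the local time of $Z$ at $z$. By the Itô–Tanaka formula and (3.6), the finite variation part of $W(t,Z_t)$ on $[t_{k-1},t_k)$ has differential
$$\frac12\sum_{j<k}(g_j-g_{j-1})\,dL_t^{z_j}+\frac12\big(b(t)-g_{k-1}\big)\,dL_t^{z_k}+\mathbf 1_{\{Z_t>z_k\}}\lambda(z_k)b(t)\varphi_{z_k}^1(Z_t)\Big(dt-\frac{d\langle Z\rangle_t}{\eta^2(Z_t)}\Big).$$
Every term is non-negative. At a time $t_k$ with $1\le k<n$, the function $W$ does not change for $y\le z_k$. For $y>z_k$, (3.7) gives
$$W(t_k,y)-W(t_k-,y)=g_k\big(z_{k+1}-z_k+\varphi_{z_{k+1}}^1(y)-\varphi_{z_k}^1(y)\big)\ge0.$$

Thus $W(t,Z_t)$ is the sum of a local martingale and an increasing process. Being bounded above, it is a true submartingale, even if $Z$ is a strict local martingale. Therefore
$$\mathbb E\Gamma(Z_\tau)\ge\mathbb EW(\tau,Z_\tau)\ge W(0,Z_0)=\Gamma(Z_0),$$
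which is (4.3).

**3.** We prove the following upper estimate. Suppose that $\Sigma(x)<\infty$ and $h>(\sqrt{\Sigma(x)}+\sqrt{\Theta(x)})^2$. Let $Z$ solve $dZ_t=\eta(Z_t)\,dB_t$ with $Z_0>x$. Then there is a stopping time $\tau\le h$ of $Z$ such that
$$Z_\tau\ge x\qquad\text{and}\qquad\mathbb E\Gamma(Z_\tau)<\Gamma(Z_0).\tag{4.4}$$

The square above is the infimum of $\Sigma(x)/\theta+\Theta(x)/(1-\theta)$ over $\theta\in(0,1)$. We may therefore choose $\theta\in(0,1)$ and $\varepsilon>0$ with
$$\frac{(1+\varepsilon)\Sigma(x)}\theta+\frac{\Theta(x)}{1-\theta}<h.\tag{4.5}$$
Define new levels $x_k\uparrow\infty$ by $\lambda(x_k)=(1+\varepsilon)^k\lambda(x)$ for $k\ge0$, and put $g_k=g(x_k)$. Set
$$t_0=0,\qquad t_{k+1}-t_k=\frac{\log(g_{k+1}/g_k)}{\theta\lambda(x_k)}+\frac{\Theta(x_k)-\Theta(x_{k+1})}{1-\theta}.\tag{4.6}$$
Since $1/\lambda(x_k)\le(1+\varepsilon)/\lambda$ on $(x_k,x_{k+1}]$, (4.5) shows that $\lim_kt_k<h$.

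Let $\tau$ be the first time at which $Z$ lies on or below the staircase that equals $x_k$ on $[t_k,t_{k+1})$. The paths of $Z$ are bounded on $[0,h]$, so $\tau<\lim_kt_k$ almost surely. Also $Z\ge x$ up to time $\tau$.

For $t\in[t_k,t_{k+1})$ define
$$U(t,y)=\begin{cases}\Gamma(y),&y\le x_k,\\ \Gamma(x_k)+g_ke^{\theta\lambda(x_k)(t-t_k)}\varphi_{x_k}^\theta(y),&y>x_k.\end{cases}$$
By (3.6), the process $U(t\wedge\tau,Z_{t\wedge\tau})$ is a local martingale between consecutive times $t_k$. On $\{\tau\ge t_{k+1}\}$ we have $Z_{t_{k+1}}\ge x_k$. For $y\ge x_k$, (4.6) and (3.8) give
$$U(t_{k+1}-,y)\ge\Gamma(x_k)+g_{k+1}\big(x_{k+1}-x_k+\varphi_{x_{k+1}}^\theta(y)\big)\ge U(t_{k+1},y).$$
The last inequality holds because $g\le g_{k+1}$ on $[x_k,x_{k+1}]$.

The stopped process therefore jumps only downwards. It is bounded below by $\Gamma(x)$, so it is a supermartingale. Since $U(\tau,Z_\tau)=\Gamma(Z_\tau)$, Fatou's lemma and Lemma 3.2 yield
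$$\mathbb E\Gamma(Z_\tau)\le\Gamma(x)+g(x)\varphi_x^\theta(Z_0)<\Gamma(x)+g(x)(Z_0-x)\le\Gamma(Z_0).$$
This proves (4.4).

**4.** We return to the original scale and take $Z=s(X)$. By Step 1, estimate (4.3) gives $V(t,x)=G(x)$ whenever $T-t<\Sigma(x)$. This proves (4.1), and it shows that $c\equiv\infty$ if $\Sigma\equiv\infty$.

If $\Sigma$ is finite and the hypothesis of (4.2) holds, then (4.4) gives $V(t,y)<G(y)$ for all $y>x$. This proves (4.2). As $\Sigma(x)$ and $\Theta(x)$ tend to $0$ at infinity, $c(t)<\infty$ for every $t<T$.

To identify the test, write
$$d\log g=d\log G'+2\mu y\,\eta^{-2}(y)\,dy.$$
The second term contributes a finite amount to $\Sigma(x)$ by (2.1). By (2.5) and (2.6), $1/\lambda$ is comparable with $A$ on $[x,\infty)$. Hence $\Sigma$ is finite exactly when the second condition in (1.2) holds.

**5.** For the CEV process with $\beta>0$, (2.1) holds. By (2.5), (2.7) and Tonelli's theorem, the second condition in (1.2) is equivalent to
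$$\int_x^\infty y^{-2\beta-1}\log\frac{G'(y)}{G'(x)}\,dy<\infty.$$
Convexity gives $G(y)-G(M)\le yG'(y)\le G(2y)$ for $y>M$, so $G'$ may be replaced by $G$ in testing convergence at infinity. By (3.2), $G$ may in turn be replaced by $\Lambda$. This gives (1.3) and completes the proof. $\square$

Step 2 did not use the Markov property. Choosing the loss to suit a given terminal law therefore produces a martingale criterion.

**Corollary 4.2.** *Let $\eta$ satisfy (2.1). Let $Z$ be a non-negative continuous local martingale on $[0,T]$ with constant initial value $0<Z_0\le K$, such that $d\langle Z\rangle_t\le\eta^2(Z_t)\,dt$ while $Z_t>K$. Put*
$$\Pi(x)=\mathbb E(Z_T-x)^+,\qquad I=\int_K^\infty\frac{|d\log\Pi(x)|}{\lambda_0(x)},$$
*with $I=\infty$ if $Z_T$ is bounded.*

*(i) If $I>T$, then*
$$Z_0-\mathbb EZ_T\le\frac T{I-T}\,\Pi(K).\tag{4.7}$$
*In particular, $Z$ is a martingale if $I=\infty$.*

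*(ii) Let $\Pi_0$ be positive, continuous and non-increasing, with $\int^\infty|d\log\Pi_0|/\lambda_0<\infty$. For every $T>0$, the driftless solution of (1.1), started high enough and suitably stopped, is a strict local martingale on $[0,T]$ with $\Pi=O(\Pi_0)$.*

*(iii) Let $\eta(x)=\sigma x^{\beta+1}$ with $\beta>0$. Then $Z$ is a martingale if $\sum_n\|Z_T\|_{L^n}^{-2\beta}=\infty$. Conversely, for every positive non-decreasing sequence $(r_n)$ with $\sum_nr_n^{-2\beta}<\infty$, some stopped CEV process is a strict local martingale on $[0,T]$ with $\|Z_T\|_{L^n}=O(r_n)$.*

*Proof.* (i) Let $g$ be continuous and non-decreasing, with $g=1$ on $(-\infty,K]$, and put $\Gamma(y)=y+\int_K^\infty(y-x)^+\,dg(x)$. If $\Sigma(K)>T$, then (4.3) gives
$$Z_0-\mathbb EZ_T\le\int_K^\infty\Pi\,dg.\tag{4.8}$$
If $Z_T$ is bounded, we can arrange $\Sigma(K)>T$ with $g$ increasing only where $\Pi=0$. Otherwise choose $\kappa\in(T/I,1)$, and take $g=(\Pi(K)/\Pi)^\kappa$ on $[K,\infty)$. Then $\Sigma(K)=\kappa I>T$, and the right side of (4.8) equals $\kappa\Pi(K)/(1-\kappa)$. Letting $\kappa\downarrow T/I$ gives (4.7). If $I=\infty$, the supermartingale $Z$ has constant mean and is a martingale.

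(ii) Apply Step 3 with $g=1/\Pi_0$, $h=T$ and $x$ large. By (4.4) and Jensen's inequality, $\mathbb EZ_\tau<Z_0$. For $y\ge x$ we have $g(y)(Z_\tau-y)^+\le\Gamma(Z_\tau)-\Gamma(x)$. Taking expectations gives $\Pi=O(\Pi_0)$.

(iii) By (i), we may assume that $Z_T$ is unbounded. Put $r_n=\|Z_T\|_{L^n}$ and $N(x)=\#\{n:er_n\le x\}$. Taking $n=N(x)$ in the bound $\Pi(x)\le x(r_n/x)^n$ gives $\Pi(x)\le xe^{-N(x)}$ for large $x$. Moreover
$$\int_0^\infty x^{-2\beta-1}N(x)\,dx=\frac1{2\beta}\sum_n(er_n)^{-2\beta}=\infty.$$
By (2.7) and Tonelli's theorem, $I$ is a positive multiple of $\int_K^\infty x^{-2\beta-1}\log(\Pi(K)/\Pi(x))\,dx$. Hence $I=\infty$.

For the converse take $\Pi_0(x)=\prod_j\min(1,r_j/x)$. Then
$$\int_0^\infty x^{-2\beta}\,|d\log\Pi_0(x)|=\frac1{2\beta}\sum_jr_j^{-2\beta}<\infty.$$
By (ii) there are a stopped process and a constant $C$ such that $\Pi(x)\le C\,\Pi_0(x)\le C\min(1,(r_n/x)^n)$ for all $x>0$ and all $n$. For $n\ge2$ it follows that
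$$\mathbb EZ_T^n=n(n-1)\int_0^\infty x^{n-2}\Pi(x)\,dx\le Cn^2r_n^{n-1}.\qquad\square$$

## 5 Examples

The first two examples concern the CEV process with $\beta>0$. They show that the coefficients of $\Sigma$ and $\Theta$ in (4.1) and (4.2) cannot be improved.

**Example 5.1 (Exponential loss).** Let $\Lambda(u)=e^{\kappa u}-1-\kappa u$ with $\kappa>0$, and assume $\mathbb E\ell<\infty$. By (1.3), there is no upper boundary when $\beta\le1/2$, although the discounted price is a strict local martingale.

Let $\beta>1/2$. Since $G'(x)=\kappa(e^{\kappa x}\mathbb Ee^{-\kappa\ell}-1)$, we have $(\log g)'\to\kappa$ at infinity. Hence (2.6) and (2.7) give
$$\Sigma(x)\sim\frac{2\kappa\,x^{1-2\beta}}{(2\beta-1)\sigma^2\beta^2j_\nu^2},\qquad\Theta(x)=o(\Sigma(x)).$$
The two bounds in Theorem 4.1 agree to first order, and so
$$c(t)\sim\Big(\frac{2\kappa}{(2\beta-1)\sigma^2\beta^2j_\nu^2\,(T-t)}\Big)^{1/(2\beta-1)}\qquad\text{as }t\uparrow T.$$
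For $\beta=1$ this reads $c(t)\sim2\kappa/(\pi^2\sigma^2(T-t))$.

For a borderline case, take any $\beta>0$ and let $\log\Lambda(u)=u^{2\beta}/(\log u)^q$ for large $u$. The upper boundary exists if and only if $q>1$. For $0<q\le1$ it is absent even though $\log G(x)/\lambda(x)\to0$. The limit of this ratio, which compares the loss with the cost of confinement above a single level, therefore does not decide existence.

**Example 5.2 (A power loss).** Every loss $|u|^p$ with $p\ge1$ satisfies (1.3), including those for which $\mathbb EG(X_T)=\infty$. One case can be solved by scaling, in the manner of Shepp [14]. Take $\mu=0$, $\ell=0$ and $G(x)=x^{1+2\beta}$. For $h>0$ put
$$w(h,x)=G(x)\big(qe^{1-q}\big)^{\nu+1},\qquad q=\min\big(1,\Theta(x)/h\big).$$
Then $w\le G$, and $w$ is $C^1$ and piecewise $C^2$. Where $q<1$, it is a constant multiple of $h^{-\nu-1}e^{-\xi/h}$ and solves $w_h=\xi w_{\xi\xi}+(\nu+1)w_\xi$. Elsewhere it equals the convex function $G$.

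It follows that $w(h+\varepsilon-r,X_r)$, $0\le r\le h$, is a bounded submartingale for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $V(T-h,x)\ge w(h,x)$. Conversely, stop at the first time $r$ with $\Theta(X_r)\ge h-r$, which occurs before $h$. Up to that time $w(h-r,X_r)$ is a non-negative local martingale, so $V(T-h,x)\le w(h,x)$. Thus $V(t,x)=w(T-t,x)$, and
$$\Theta(c(t))=T-t.$$
For $\beta=1/2$ the loss is quadratic and $c(t)=1/(\sigma^2(T-t))$.

In this example $\Sigma/\Theta=4(\nu+1)/j_\nu^2$, which tends to $0$ as $\beta\downarrow0$ because $j_\nu>\nu$. So $\Theta$ cannot be replaced in (4.2) by any smaller fixed multiple of itself.

**Example 5.3 (Mean-square prediction).** Let $\Lambda(u)=u^2$ and $\mathbb E\ell^2<\infty$. The second condition in (1.2) becomes $\int^\infty A(x)\,dx/x<\infty$. If $\eta(x)/x$ is non-decreasing, then $y\int_y^\infty\eta^{-2}$ is non-increasing. Hence $A(x)\le2x\int_x^\infty\eta^{-2}$, and the condition follows from (2.1).

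Without monotonicity it may fail. Let $x_n=e^{n^2}$, let $\chi$ be a smooth probability density supported in $[0,1]$, and define $\eta$ by
$$\frac2{\eta^2(x)}=\frac1{x^3}+\sum_{n\ge1}\frac{\chi(x-x_n)}{n^2x_n}.$$
Then (2.1) holds. However, $A(x)\ge1/(2n^2)$ for $x\le x_n/2$, so
$$\int_{x_1/2}^\infty A(x)\,\frac{dx}x\ge\sum_{n\ge2}\frac{2n-1}{2n^2}=\infty.$$
In this model the absolute error has an upper boundary and the squared error has none.

## 6 Comparative statics

In the CEV model, each loss has a critical elasticity
$$\beta_*=\frac12\limsup_{u\to\infty}\frac{\log\log\Lambda(u)}{\log u}\in[0,\infty].$$
For $\beta>\beta_*$ the integral (1.3) converges. Conversely, convergence and the monotonicity of $\Lambda$ on $[0,\infty)$ imply $\log\Lambda(u)=o(u^{2\beta})$, so the integral diverges for $0<\beta<\beta_*$. Example 5.1 shows that either outcome is possible at $\beta_*$. For the absolute error $\beta_*=0$, which explains why the upper boundary in [10] is present at every positive elasticity.

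The bounds also determine the effect of a long horizon.

**Proposition 6.1.** *In the setting of Theorem 4.1, suppose that (1.2) holds, that $M>0$, and that $G$ is continuously differentiable on $(0,\infty)$. Then $c(t)>M$ for all $t<T$, and*
$$0\le\sqrt{T-t}-\sqrt{\Sigma(c(t))}\le\sqrt{\Theta(c(t))}.\tag{6.1}$$
*As $T-t\to\infty$, we have $c(t)\to M$ and*
$$\frac{\log G'(c(t))}{T-t}\longrightarrow-\lambda(M).\tag{6.2}$$

*Proof.* The function $\Sigma$ is now continuous on $(M,\infty)$. Since $G'(M)=0$, and $\lambda$ and $s'$ are positive and continuous at $M$,
$$\Sigma(x)\sim\frac{\log(1/G'(x))}{\lambda(M)}\to\infty\qquad\text{as }x\downarrow M.\tag{6.3}$$
Hence (4.1) gives $c(t)>M$. Apply the contrapositive of (4.1) as $x\downarrow c(t)$, and that of (4.2) as $x\uparrow c(t)$, to obtain (6.1). Since $\Theta(c(t))\le\Theta(M)$, it follows that $\Sigma(c(t))\sim T-t$ as $T-t\to\infty$. This forces $c(t)\to M$, and (6.3) gives (6.2). $\square$

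The proposition covers the positive drift problem of [10], where it gives
$$F(c(t))-\tfrac12=e^{-(\lambda(M)+o(1))(T-t)}.$$
The lower boundary in that problem never exceeds $M$. The two boundaries therefore cannot touch, which rules out a case left possible in Steps 4 and 6 of the proof of [10, Theorem 4.1].

## 7 Conclusion

Under non-negative drift, the existence of the upper boundary depends on the loss as well as on the volatility, and (1.2) describes the dependence exactly. In the CEV model with $\beta>0$ the boundary survives every power loss, and it disappears precisely when the integral (1.3) diverges. The same estimates show how thin the terminal tail of a strict local martingale can be under a given volatility bound.

We have not treated negative drift or the lower boundary. The bounds (4.1) and (4.2) agree to first order when $\Theta$ is small compared with $\Sigma$, as in Example 5.1 and Proposition 6.1. In other regimes we do not claim that they give the exact rate.
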